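# Sharp Thresholds for Correcting Conditional Independence Tests in Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spanning tree on $n$ nodes is determined by the roughly $n^3/2$ independence tests with one conditioning variable. Faller and Janzing showed that an exhaustive search for the closest tree corrects $\lfloor (n-1)/2\rfloor$ wrong outcomes. We determine how much error these tests can absorb. Suppose each outcome is flipped independently with probability $\frac12-\frac c2\sqrt{\ln n/n}$. Then one polynomial-time decoder recovers every tree with high probability if $c>1+1/\sqrt2$, and no decoder does so if $c<1+1/\sqrt2$. The closest-tree rule is strictly suboptimal, since it fails on stars for every $c<2$. We also find the exact threshold under polynomial bounds on the number of leaves and the degree. For adversarial errors that are spread evenly over the tests, we show that the correctable fraction is exactly $1/6$.

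## 1 INTRODUCTION

Constraint-based methods infer a graph from conditional independence (CI) tests, some of which return the wrong answer. Faller and Janzing (2026) propose to read the list of outcomes as a corrupted code word, so that surplus tests act as check bits.

Their quantitative guarantee concerns spanning trees. One runs all tests with a single conditioning variable and returns the tree that contradicts the fewest outcomes. This *minimum Markov distance* (MMD) rule corrects $\lfloor (n-1)/2\rfloor$ errors, about a fraction $n^{-2}$ of the tests. They implement it by enumerating all $n^{n-2}$ trees. They also discuss independent errors and Shannon's coding theorem, but only as an analogy.

We prove the corresponding coding theorem, including its converse. The main obstacle to decoding is the following.

**Example 1 (moving a leaf).** Let $x$ be a leaf with neighbour $p$, and let $b$ be another neighbour of $p$. The edge $pb$ splits the nodes other than $x$ into sides $P\ni p$ and $B\ni b$. Detach $x$ from $p$ and attach it to $b$. This changes exactly the tests $(x,w\mid p)$ with $w\in B$ and $(x,w\mid b)$ with $w\in P$.

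These are $n-1$ tests, so only linearly many arbitrarily placed errors can be corrected. Random errors are unlikely to favour any one move, but there may be many moves. A star has about $n^2$ ways to put one leaf below another, whereas a rooted tree has fewer than $n$ ways to lift a leaf. The MMD rule treats both directions alike, and this makes it suboptimal.

**Contributions**

- We find the sharp noise threshold for all trees, and for trees with given polynomial bounds on leaves and degree (Theorem 1).
- We attain these thresholds in polynomial time. On every individual tree, one version of our decoder asymptotically tolerates at least as much noise as MMD (Theorem 2).
- We find the sharp tolerance to evenly spread errors, with no independence assumption (Theorem 3).

## 2 TREES AS CODES

**Notation.** Let $T$ be a spanning tree on a set $V$ of $n$ nodes, with path distance $d$. A *test* $(x,y\mid z)$ consists of three distinct nodes, and we identify it with $(y,x\mid z)$. Put $\sigma_T(x,y\mid z)=1$ if $z$ separates $x$ from $y$, and $-1$ otherwise.

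A *table* $M$ assigns $\pm1$ to every test. The Markov distance $\mathrm{MD}(T,M)$ counts the tests with $M\ne\sigma_T$. The *row* $(x,z)$ consists of the $n-2$ tests $(x,y\mid z)$.

The components of $T-z$ are the *branches* at $z$, and $B_z(x)$ is the branch containing $x$. Note that $B_z(x)\cup B_x(z)=V$. Every tree has a *centroid*, a node whose branches all have size at most $n/2$. "With high probability" (whp) means with probability $1-o(1)$, uniformly over the trees in question.

**Definition 1 (noisy table).** A table has *bias* $\mu$ if it arises from $\sigma_T$ by flipping each entry independently with probability $(1-\mu)/2$. Unless stated otherwise,
$$\mu=c\sqrt{\ln n/n}\quad\text{for a constant }c>0.$$
Each test is observed only once.

**Definition 2 (moves).** A *leaf move* is the operation in Example 1. We write $N(T)$ for the number of leaf moves and $\ell(T)$ for the number of leaves, so $\ell(T)\le N(T)$. A *swap* exchanges two adjacent nodes $u,v$ of degree two. It changes exactly the $2(n-2)$ tests $(u,w\mid v)$ and $(v,w\mid u)$.

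## 3 ERROR CORRECTION

### 3.1 Independent errors

For $0\le\alpha\le\lambda\le1$, let $\mathcal T(\lambda,\alpha)$ be the class of trees with at most $4n^\lambda$ leaves and maximum degree at most $4n^\alpha$. The class $\mathcal T(1,1)$ contains all trees.

**Theorem 1 (threshold for a class of trees).** *Let*
$$c^*(\lambda,\alpha)=\max\Big\{1,\ \frac{\sqrt\lambda+\sqrt{\lambda+\alpha}}{\sqrt2}\Big\}.$$

1. *If $c>c^*$, a randomised polynomial-time decoder recovers each $T\in\mathcal T(\lambda,\alpha)$ whp.*
2. *If $c<c^*$, then every decoder, whatever its running time, recovers some $T\in\mathcal T(\lambda,\alpha)$ with probability only $o(1)$.*

All proofs are in Appendix A. The positive part rests on a decoder with one parameter $t$, which sets how much evidence is needed to put a leaf below another node.

**Proposition 1 (the decoder).** *For each $t\ge0$ there is a randomised polynomial-time algorithm $\mathcal A_t$ with the following property. Let $c,\lambda,\nu\ge0$ be constants with*
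$$c>1,\qquad c-t>\sqrt{2\lambda},\qquad c+t>\sqrt{2\nu}.$$
*If $\mu\ge c\sqrt{\ln n/n}$, $\ell(T)=O(n^\lambda)$ and $N(T)=O(n^\nu)$, then $\mathcal A_t$ returns $T$ whp. It does not need to know $\mu,\lambda$ or $\nu$.*

The decoder first finds a central root and estimates all distances up to an additive constant. It then condenses about $n$ tests into one score for each claim "$z$ is an ancestor of $x$". Some of these scores may still have the wrong sign. One round of local corrections, followed by a threshold at the leaves, removes the remaining errors.

With $t=0$ we can compare the decoder with MMD on each tree.

**Theorem 2 (tree-by-tree comparison).** *Fix $\varepsilon>0$ and put $c(T)=\max\{1,\sqrt{2\ln N(T)/\ln n}\}$.*

1. *If $c\ge c(T)+\varepsilon$, then $\mathcal A_0$ returns $T$ whp.*
2. *If $c\le c(T)-\varepsilon$, then whp $T$ does not minimise the Markov distance.*

**Corollary 1 (three thresholds).** *In each setting below, recovery is possible in polynomial time above the stated value of $c$, and impossible below it.*

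| Unknown tree | Threshold |
|---|---|
| an arbitrary path | $1$ |
| a uniformly random tree | $\sqrt2$ |
| an arbitrary tree | $1+1/\sqrt2$ |

*For $1+1/\sqrt2<c<2$, one decoder recovers each tree whp, while MMD fails whp on stars.*

### 3.2 Dependent errors

Faller and Janzing stress that tests on a common data set have dependent errors. A constant error rate remains correctable under any dependence, provided no row is hit too often.

**Theorem 3 (evenly spread errors).** *If every row of $M$ contains fewer than $n/6$ errors, then $T$ is uniquely determined and can be found in polynomial time. If $6$ divides $n$, some table has at most $n/6$ errors per row with respect to each of two different trees.*

This permits $(1/12-o(1))n^3$ errors in total.

## 4 RELATED WORK

The test set and the MMD rule for trees are from Faller and Janzing (2026). Our proof of Theorem 3 starts from the same triple of nodes as their distance bound. Harviainen et al. (2026) bound the total number of adversarial errors among all $\binom n2 2^{n-2}$ tests. For trees, their Theorem 1 tolerates $2^{n-4}-1$ errors, which is again a fraction of order $n^{-2}$. Hyttinen et al. (2014) and Kook and Mogensen (2026) minimise disagreement with test results using general solvers. We know of no earlier sharp noise threshold for recovering a graph from CI outcomes.

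Jagadish and Sen (2013) learn bounded-degree trees from exact separator queries. Wang and Honorio (2019) allow noisy ancestor queries that can be repeated. Braverman and Mossel (2008) study sorting from noisy comparisons that cannot be repeated, which resembles our problem for paths. Work such as Katiyar et al. (2019) places the noise on the variables instead.

We borrow several ideas:

- For fixed $z$, the tests $(\cdot,\cdot\mid z)$ form a noisy clustering problem (Mazumdar and Saha, 2017). We treat it by spectral truncation, following McSherry (2001).
- Splitting the data between a rough estimate and a local refinement is standard in exact recovery (Abbe et al., 2016).
- Flipping the least reliable bit of a violated check is Wagner's rule (Silverman and Balser, 1954).
- Thresholds that are sums of two square roots occur in exact support recovery (Butucea et al., 2018), for the same reason as in Example 1.

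## 5 DISCUSSION AND LIMITATIONS

The linear bound of Faller and Janzing reflects errors that are concentrated on a few rows. When errors are spread out, the same tests tolerate a constant error rate, and almost $1/2$ when the errors are independent.

Theorems 1 and 2 assume independent, symmetric errors, which is an idealisation of real tests. Theorem 3 drops this assumption, but it does not cover a systematic loss of power along long paths. The decoder $\mathcal A_t$ shows that there is no gap between statistical and polynomial-time recovery. It is not practical, since one step takes time $O(n^{39})$ and the error terms vanish slowly. Finally, we do not prove that MMD itself succeeds above $c(T)$.

## A OMITTED PROOFS

We use three standard facts.

- **Hoeffding's inequality.** For independent $X_i\in\{\pm1\}$ and $u\ge0$,
$$\Pr\Big[\sum a_i(X_i-\mathbb EX_i)\le-u\Big]\le\exp\Big(-\frac{u^2}{2\sum a_i^2}\Big).$$
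- **Binomial tails.** Take $m=\Theta(n)$ i.i.d. signs with mean $o(1)$, and let $y=\Theta(\sqrt{\ln n})$. By Stirling's formula, their sum falls at least $y\sqrt m$ below its mean with probability $e^{-(1+o(1))y^2/2}$.
- **Random matrices.** A symmetric matrix of order at most $n$ with independent, centred, uniformly bounded entries on and above the diagonal has operator norm $O(\sqrt n)$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8).

### A.1 Proof of Proposition 1

Let $n$ be large and put
$$k=\lceil(\ln n)^{1/4}\rceil,\qquad \delta=k^{-1/3},\qquad \eta=\sqrt\delta .$$
Thus $\eta\to0$ and $\delta=o(\eta)$.

Assign each test independently to batch I, II or III with probabilities $\eta$, $\eta$ and $1-2\eta$. Also choose an *owner* of each test $(x,y\mid z)$ from $\{x,y\}$ by a fair coin. Whp, every row has at most $3\eta n$ tests outside batch III.

#### Step 1: one large branch at each node

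Fix $z$. Let $M_z$ be the matrix indexed by $V\setminus\{z\}$ that holds the batch I outcomes $M(x,y\mid z)$ and is zero elsewhere. Let
$$A=\mathbf 1\mathbf 1^\top-2\sum_B\mathbf 1_B\mathbf 1_B^\top,$$
where $B$ runs over the branches at $z$. Then $\mathbb EM_z=\eta\mu(A+I)$. So whp, for all $z$,
$$\|M_z/(\eta\mu)-A\|=O\big(\sqrt n/(\eta\mu)\big)=O(n/k).$$

Keeping only the $k-1$ largest branches in $A$ gives a matrix $A'$ of rank at most $k$. The omitted branches have size at most $n/k$. Hence $\|A-A'\|\le2n/k$ and $\|A-A'\|_F^2\le4n^2/k$.

Let $P$ be the best rank-$k$ approximation of $M_z/(\eta\mu)$. Its signs can be computed without knowing $\mu$. We have
$$\|P-A'\|\le2\|M_z/(\eta\mu)-A'\|=O(n/k),$$
and $P-A'$ has rank at most $2k$. Therefore $\|P-A\|_F^2=O(n^2/k)$, and $P$ has the wrong sign in at most $\delta^2n^2$ entries.

Put $R_y=\{y':P_{yy'}<0\}$. Call $y$ *typical* if $|R_y\triangle B_z(y)|\le\delta n$. At most $\delta n$ nodes are not typical. Call $y$ *popular* if more than $\delta n$ nodes $y'$ satisfy $|R_y\triangle R_{y'}|\le2\delta n$.

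The algorithm takes $\hat C_z$ to be a largest set $R_y$ with $y$ popular, or $\emptyset$ if there is none. A popular set is within $2\delta n$ of a typical one, and hence within $3\delta n$ of a branch. In a branch of size greater than $2\delta n$, all typical nodes are popular. So, if $b_z$ is the largest branch size at $z$, there is a branch $C_z$ with
$$|\hat C_z\triangle C_z|\le3\delta n,\qquad |C_z|\ge b_z-5\delta n .$$

Root the tree at a node $r$ that minimises $|\hat C_r|$. Comparison with a centroid gives $b_r\le n/2+O(\delta n)$. Since $B_z(r)\cup B_r(z)=V$,
$$|B_z(r)|,\ |C_z|\ \ge\ n/2-O(\delta n)\qquad\text{for all }z\ne r.\tag{1}$$

For $z\ne r$ and $x\ne z$, consider the tests $(x,y\mid z)$ that are owned by $x$ and have $y\in\hat C_z$. Given batch I, Chernoff bounds show that whp, for all $x$ and $z$, at least $(1/4-o(1))n$ of them are in batch III and at least $\eta n/5$ are in batch II.

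From now on we condition on the batches, the owners and the batch I outcomes, and we assume all the events above. The remaining outcomes are still independent.

#### Step 2: distances up to a constant

Define the binary vector $\beta(x)$ by $\beta(x)_z=\mathbb I[x\notin C_z]$ for $z\ne r$. Write $|\cdot|$ for the Hamming norm.

The vectors $\beta(x)$ and $\beta(x')$ agree off the path from $x$ to $x'$. They differ at each interior node $z\neq r$ of this path, unless $C_z$ contains neither endpoint. Such exceptional sets $C_z$ are disjoint, so by (1) there are at most two. Thus $|\beta(x)-\beta(x')|$ is within $4$ of $d(x,x')$.

Estimate $\beta(x)_z$ by a majority vote over the batch III tests described at the end of Step 1. The entry $\beta(z)_z=1$ is known. Only $O(\delta n)$ of the tests in a vote have $y\notin C_z$, and different votes use different tests. So the estimates $\hat\beta(x)_z$ are independent, and each is wrong with probability at most
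$$e^{-(1-o(1))\mu^2n/8}\le n^{-1/9}.$$

For a set $Q$ of $37$ nodes, let $F_Q$ be the coordinatewise majority of their vectors $\hat\beta$. Among the vectors $F_Q$ with $x\notin Q$, let $F_x$ be one closest to $\hat\beta(x)$. We claim that whp $|F_x-\beta(x)|<1500$ for all $x$.

First, fix $Q^*\not\ni x$ such that $Q^*\cup\{x\}$ is connected. At any coordinate outside this set, all $38$ true vectors agree. The majority is wrong there with probability at most $2^{37}n^{-19/9}=o(n^{-2})$. So whp $|F_{Q^*}-\beta(x)|\le38$ for all $x$.

Next, condition on all estimated vectors except $\hat\beta(x)$. Suppose $F_Q$ differs from $\beta(x)$ in $j\ge1500$ coordinates. It can be as close to $\hat\beta(x)$ as $F_{Q^*}$ is only if $\hat\beta(x)$ is wrong in at least $(j-38)/2\ge j/4$ of them. This has probability at most $(2n^{-1/36})^j=O(n^{-41})$. A union bound over $x$ and $Q$ proves the claim.

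Put $\hat d(x,x')=|F_x-F_{x'}|$ and $\Delta=3004$. Then whp
$$|\hat d(x,x')-d(x,x')|\le\Delta\qquad\text{for all }x,x'.\tag{2}$$

#### Step 3: approximate descendant sets

We decide for each $z\ne r$ whether $r\in C_z$. If $|\hat C_z|>0.6n$, this holds by (1). Otherwise put
$$W_z=\{r\}\cup\{x:\hat d(x,r)<\hat d(z,r)-2\Delta\}.$$
By (2), we have $W_z\subseteq B_z(r)$ and $|W_z|\ge\max\{1,d(z,r)-4\Delta\}$.

For $x\in W_z$, estimate $\beta(x)_z=\beta(r)_z$ afresh from batch II. These estimates are independent of each other and of $W_z$. Each errs with probability at most $q=e^{-\Omega(\eta\ln n)}=o(1)$. Their majority errs with probability at most $(2\sqrt q)^{|W_z|}$.

Each node treated in this way has $b_z\le0.61n$, and hence more than $n/3$ descendants. So at most two of them lie at any depth. The total error probability is at most
$$2\sum_{j\ge1}(2\sqrt q)^{\max\{1,\,j-4\Delta\}}=o(1).$$

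Let $D_z$ be the set of proper descendants of $z$. Put $\hat D_z=V\setminus\hat C_z$ if $r\in C_z$, and $\hat D_z=\hat C_z$ otherwise. By (1),
$$|\hat D_z\triangle D_z|=O(\delta n).$$

All sums below run over batch III tests. We analyse each sum with the correct results of the earlier steps substituted. It is then a fixed linear form in independent outcomes, and it equals the algorithm's sum whenever those steps succeed. This justifies using batch III more than once.

#### Step 4: parents of heavy nodes

Call $z\ne r$ *heavy* if $|\hat D_z|\ge2\eta n$, and *light* otherwise. Let $H=\{z\ne r:|\hat D_z|\ge\eta n\}$. This set contains the heavy nodes and all their ancestors except $r$.

Two nodes are *comparable* if one is an ancestor of the other. For $x,z\in H$, this holds exactly when $|\hat D_x\cap\hat D_z|\ge\eta n/2$.

We order each comparable pair in $H$ with $\hat d(x,z)\le3\Delta+1$. If $|\hat D_x|$ and $|\hat D_z|$ differ by at least $\eta n$, the larger set belongs to the ancestor. Otherwise compute
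$$\sum_{y\notin\hat D_z}\big[M(x,y\mid z)-M(z,y\mid x)\big]-\sum_{y\in\hat D_z}\big[M(x,y\mid z)-M(z,y\mid x)\big].$$

All but $O(\eta n)$ nodes $y$ lie below both of $x,z$ or below neither. So the mean is $(2-o(1))\mu n$ if $z$ is the ancestor, and $-(2-o(1))\mu n$ if $x$ is. The sum involves at most $2n$ tests, so its sign is wrong with probability at most $n^{-c^2+o(1)}$. There are $O(n)$ comparable pairs at bounded distance, and $c>1$. Hence whp all pairs are ordered correctly.

The parent $z^-$ of a heavy node $z$ is now known. It is the lowest ancestor $x\in H$ with $\hat d(x,z)\le\Delta+1$, or $r$ if there is none.

#### Step 5: scores for the ancestor relation

For distinct $x,z\ne r$, let the bit $a(x,z)$ equal $1$ exactly when $z$ is an ancestor of $x$. Define its score by
$$\xi(x,z)=\begin{cases}\sum_yM(x,y\mid z)&z\text{ light},\\[2pt] \sum_{y\notin\hat D_z}M(x,y\mid z)-\sum_{y\in\hat D_z}M(x,y\mid z^-)&z\text{ heavy},\ x\ne z^-,\\[2pt] -3n&z\text{ heavy},\ x=z^-.\end{cases}$$
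The *signed score* of $e=(x,z)$ is $s(e)=\xi(e)$ if $a(e)=1$, and $s(e)=-\xi(e)$ otherwise. In the first two cases, $s(e)$ has at most $n$ terms and mean $(1-o(1))\mu n$.

Two different scores $\xi(x,z)$ and $\xi(x',z')$ share $o(n)$ tests. If $x\ne x'$, they share at most two. If $x=x'$, then up to symmetry a shared test requires one of the following:

- Both nodes are heavy and $z^-=z'^-$. Then $y\in\hat D_z\cap\hat D_{z'}$, a set of size $O(\delta n)$.
- Both are heavy and $z=z'^-$. Then $y\in\hat D_{z'}\setminus\hat D_z$, a set of size $O(\delta n)$.
- The node $z'$ is heavy and $z=z'^-$ is light. Then $y\in\hat D_{z'}$, a set of size $O(\eta n)$.

By Hoeffding's inequality, any $m\le3$ distinct bits therefore satisfy
$$\Pr[s(e_1)+\dots+s(e_m)\le0]\le n^{-mc^2/2+o(1)}.\tag{3}$$
If a score of the third kind is involved, the sum is always positive.

Put $\tau=t\sqrt{n\ln n}$. Call a set of non-root nodes *close* if its diameter in $T$ is at most $6\Delta+2$. We claim that the following hold whp.

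- **(E1)** If $x$ has no grandchild, $a(x,z)=1$ and $\{x,z\}$ is close, then $\xi(x,z)>\tau$.
- **(E2)** If $x$ is a leaf and $z$ is its sibling, then $\xi(x,z)\le\tau$.
- **(E3)** Any two distinct signed scores have a positive sum if they lie in a close pair, or in a close triple that contains a comparable pair.
- **(E4)** Any three distinct signed scores in a close triple have a positive sum.

Write $\ell=\ell(T)$. Event (E1) concerns $O(\ell)$ pairs, each failing with probability at most $n^{-(c-t)^2/2+o(1)}$. Event (E2) concerns at most $N(T)$ pairs, each failing with probability at most $n^{-(c+t)^2/2+o(1)}$. Both hold whp by the hypotheses.

For the other two events we count close sets. At most $\ell$ nodes lie at any given distance from a node, so balls of bounded radius have $O(\ell)$ nodes. The tree consists of fewer than $2\ell$ maximal paths whose inner nodes have degree two. So only $O(\ell)$ nodes are within bounded distance of a node of degree at least three. Around every other node, the ball has $O(1)$ nodes.

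Hence there are $O(n+\ell^2)$ close pairs and $O(n+\ell^3)$ close triples. Since a node has $O(1)$ close ancestors, only $O(n+\ell^2)$ close triples contain a comparable pair. Now (E3) and (E4) follow from (3) and $c^2>\max\{1,2\lambda\}$.

#### Step 6: local correction

The true bits satisfy the following clauses, for distinct non-root nodes:

- **(A)** $\neg a(x,y)\vee\neg a(y,x)$,
- **(B)** $\neg a(x,y)\vee\neg a(y,z)\vee a(x,z)$,
- **(C)** $\neg a(x,y)\vee\neg a(x,z)\vee a(y,z)\vee a(z,y)$.

Start from $\hat a(e)=\mathbb I[\xi(e)>0]$. Inspect all clauses whose nodes have pairwise $\hat d\le5\Delta+2$. By (2), these node sets are close. Simultaneously flip every bit that has the strictly smallest $|\xi|$ in some violated clause. Then retain only the bits with $\hat d\le3\Delta+1$.

*No correct bit is flipped.* Suppose a correct bit $e$ is strictly weakest in a violated clause. The clause also contains a wrong bit $e'$, and
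$$s(e)+s(e')=|\xi(e)|-|\xi(e')|<0.$$
By (E3), the clause has three pairwise incomparable nodes. All its true bits are then $0$. So violating (B) or (C) takes two wrong bits $e'$ and $e''$. But then $s(e)+s(e')+s(e'')<0$, contradicting (E4).

*Every retained wrong bit $e=(x,z)$ is flipped, unless $x$ is a leaf and $z$ is its sibling.* By (E1), $e$ does not join a leaf to its parent. For each remaining case, the table gives a clause whose only true literal is that of $e$. Nodes are listed in the order in which they are substituted into the clause. We write $w$ for a child of $x$, and $x^-,z^-$ for parents.

| Position of $x$ and $z$ | Clause |
|---|---|
| $z$ is an ancestor of $x$, and $z\ne x^-$ | (B) on $x,x^-,z$ |
| $z=x^-$, and $x$ is not a leaf | (C) on $w,x,z$ |
| $x$ is an ancestor of $z$ | (A) on $x,z$ |
| incomparable, and $x$ is not a leaf | (B) on $w,x,z$ |
| incomparable, and $z^-$ is not an ancestor of $x$ | (B) on $x,z,z^-$ |
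| incomparable, and $z^-\ne x^-$ is an ancestor of $x$ | (C) on $x,x^-,z$ |

Each of these clauses avoids $r$, contains a comparable pair and has diameter at most $4\Delta+2$. So it is inspected, and (E3) applies to it. Every other bit $e'$ in it satisfies $s(e')>-s(e)=|\xi(e)|$. Thus $e'$ is correct and stronger than $e$. The clause is violated, and $e$ is flipped.

*Removing the last errors.* Let $X$ be the set of nodes $x\ne r$ for which there are no retained bits with
$$\hat a(w,x)=\hat a(w',w)=\hat a(w',x)=1.$$
A node with a grandchild is not in $X$. Every leaf $x$ is in $X$. Otherwise $w$ and $w'$ would be siblings of $x$, and all three bits would have been wrong from the start, contradicting (E4).

For each $x\in X$, reset $\hat a(x,z)$ to $0$ whenever $\xi(x,z)\le\tau$. By (E1), this creates no error. By (E2), it removes all remaining errors.

All retained bits are now correct. The parent of $x$ is the lowest $z$ with $\hat a(x,z)=1$ and $\hat d(x,z)\le\Delta+1$, or $r$ if there is none. By (2), the bits needed to compare these candidates were retained. Every step takes polynomial time. ∎

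### A.2 A lemma for the lower bounds

For a set $F$ of tests, put $S(F)=\sum_{e\in F}\sigma_T(e)M(e)$. If $T'$ differs from $T$ exactly on $F$, then
$$\mathrm{MD}(T',M)-\mathrm{MD}(T,M)=S(F),\qquad \frac{\Pr_{T'}[M]}{\Pr_T[M]}=\Big(\frac{1-\mu}{1+\mu}\Big)^{S(F)}.\tag{4}$$

**Lemma 1 (the most favoured move).** *Fix $h\in\{1,2\}$, $\kappa>0$ and $u>hc-\sqrt{2h\kappa}$. Take at least $n^{\kappa-o(1)}$ sets $F_i$ of $(h-o(1))n$ tests each. Suppose that all but $o(n)$ tests of each set lie in no other set. Then whp $S(F_i)<u\sqrt{n\ln n}$ for some $i$.*

*Proof.* Choose $u'$ with $hc-\sqrt{2h\kappa}<u'<\min\{u,hc\}$. Let $F_i'$ consist of the tests that lie only in $F_i$. The events $S(F_i')\le u'\sqrt{n\ln n}$ are independent. By the binomial tail estimate, each has probability
$$n^{-(hc-u')^2/(2h)+o(1)}.$$
Since $(hc-u')^2/(2h)<\kappa$, whp one of them occurs.

Let $i$ be the first such index. It is independent of the outcomes of all shared tests. Given $i$, the sum $S(F_i\setminus F_i')$ has mean $o(\mu n)$ and variance $o(n)$. So whp it is $o(\sqrt{n\ln n})$. ∎

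We apply the lemma to two kinds of families.

- *Swaps of disjoint pairs* change disjoint sets of tests. The lemma applies with $h=2$.
- *Leaf moves of $o(n)$ designated leaves.* By Example 1, two moves of the same leaf change disjoint sets of tests. A move of $x$ changes one test $(x,w\mid\cdot)$ for each $w\neq x$, and this test can be shared only if $w$ is designated. The lemma applies with $h=1$.

### A.3 Proof of Theorem 2

For part 1, apply Proposition 1 with $t=0$ and $\lambda=\nu=(c-\varepsilon)^2/2$, using $\ell(T)\le N(T)$.

For part 2, put $\kappa=(c+\varepsilon)^2/2$. Suppose first that $N(T)\ge n^\kappa$. Designate the $\lceil\ell(T)/\ln n\rceil$ leaves with the most moves. Together they have at least $N(T)/\ln n$ moves. Lemma 1 applies with $h=1$ and $u=0$. By (4), whp some move strictly decreases the Markov distance.

Otherwise, $c(T)\ge c+\varepsilon$ forces $c+\varepsilon\le1$. Then $\ell(T)\le N(T)<\sqrt n$, so $T$ admits $n/2-O(\sqrt n)$ disjoint swaps. Apply Lemma 1 with $h=2$, $\kappa=1$ and $u=0$. ∎

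### A.4 Proofs of Theorem 1 and Corollary 1

**Part 1.** Trees in $\mathcal T(\lambda,\alpha)$ have $N(T)\le16n^{\lambda+\alpha}$. Apply Proposition 1 with $\nu=\lambda+\alpha$ and $t=(\sqrt{2\nu}-\sqrt{2\lambda})/2$.

**Part 2.** Under any prior on trees, the average success probability is maximised by returning a tree of largest posterior probability. It therefore suffices to give a prior on the class under which whp the true tree does not maximise the posterior.

If $c<1$, take the uniform prior on paths. By Lemma 1 with $h=2$, $\kappa=1$ and $u=0$, whp some swap yields a strictly more likely path.

Now let $1\le c<c^*$. Then $\lambda>0$ and
$$2c<\sqrt{2\lambda}+\sqrt{2(\lambda+\alpha)}.\tag{5}$$
Put $m=\max\{1,\lfloor n^\alpha/\ln n\rfloor\}$ and $g=\lceil n^\lambda/(m\ln n)\rceil$. Then $m=n^{\alpha-o(1)}$ and $gm=\Theta(n^\lambda/\ln n)$.

Start with a path on $n-2gm$ nodes and choose $g$ of them as hubs. Attach $m$ new *target* nodes to each hub. Also give each hub $m$ *mobile* leaves. Independently, each mobile leaf is attached to its hub with probability $1/2$, and otherwise to a uniformly random target of that hub. For large $n$, all resulting trees lie in $\mathcal T(\lambda,\alpha)$.

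Whp at least a third of the mobile leaves are attached in each way. The true tree then has two families of leaf moves:

- There are $n^{\lambda+\alpha-o(1)}$ moves from a hub to a target. Each multiplies the prior probability by $1/m$.
- There are $n^{\lambda-o(1)}$ moves from a target to its hub. Each multiplies the prior probability by $m$.

By (5), we can choose $u_1>c-\sqrt{2(\lambda+\alpha)}$ and $u_2>c-\sqrt{2\lambda}$ with $u_1+u_2<0$. Apply Lemma 1 to each family. By (4), whp there are two moves that multiply the posterior probability by at least
$$n^{-2cu_1-\alpha-o(1)}\qquad\text{and}\qquad n^{-2cu_2+\alpha-o(1)},$$
respectively. The product of these factors tends to infinity, so one of them exceeds $1$. ∎

**Corollary 1.** Paths lie in $\mathcal T(0,0)$, and the lower bound for $c<1$ used only paths.

A uniformly random tree whp has at least $n/3$ leaves and maximum degree at most $\ln n$ (Moon, 1970). So $c(T)\to\sqrt2$ in probability. By (4), MMD maximises the posterior under the uniform prior. Theorem 2 therefore gives both directions.

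The third entry is $c^*(1,1)$. Finally, a star has $N(T)=(n-1)(n-2)$, so $c(T)\to2$. ∎

### A.5 Proof of Theorem 3

Put $R(x,z)=\{x\}\cup\{y:M(x,y\mid z)=-1\}$. The number of errors in row $(x,z)$ is $|R(x,z)\triangle B_z(x)|$.

**Uniqueness.** Let $T'\ne T$ have branches $B'_z(x)$. Take an edge of $T$ that is missing from $T'$, and an inner node $u$ of the $T'$-path between its endpoints. Name the endpoints $v$ and $y$ so that $v$ separates $u$ from $y$ in $T$. In $T'$, the node $u$ separates $v$ from $y$. We claim that the three sets
$$B_v(u)\triangle B'_v(u),\qquad B_v(y)\triangle B'_v(y),\qquad B_u(y)\triangle B'_u(y)$$
cover $V$. Consider any node $w$.

- If $w$ lies in exactly one of $B_v(u)$ and $B'_v(u)$, it is in the first set.
- If it lies in both, then $w\notin B_v(y)$ and $w\in B'_v(u)=B'_v(y)$. So it is in the second set.
- If it lies in neither, then $w\in B_u(v)=B_u(y)$ and $w\in B'_u(v)$. The latter branch is disjoint from $B'_u(y)$, so $w$ is in the third set.

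Hence $T$ and $T'$ differ in at least $n/3$ tests of some row. They cannot both have fewer than $n/6$ errors there.

**Algorithm.** Suppose $r$ is a centroid, so that $|B_z(r)|\ge n/2$ for all $z\ne r$. We claim that $x\in B_z(r)$ exactly when some set $Y$ satisfies
$$|Y|\ge n/2,\qquad |Y\triangle R(x,z)|<n/6,\qquad |Y\triangle R(r,z)|<n/6 .$$

If $x\in B_z(r)$, take $Y=B_z(r)$. If $x\notin B_z(r)$, such a set would satisfy $|Y\triangle B_z(r)|<n/3$ and $|Y\cap B_z(r)|\le|Y\triangle B_z(x)|<n/3$. This gives the contradiction
$$n\le|Y|+|B_z(r)|=|Y\triangle B_z(r)|+2|Y\cap B_z(r)|<n .$$

The conditions depend only on how many elements $Y$ takes from each of the four cells formed by $R(x,z)$ and $R(r,z)$. So they can be checked in polynomial time. This yields the ancestor relation, and hence $T$.

Run this procedure for every $r\in V$, and return a resulting tree that has fewer than $n/6$ errors in every row. By uniqueness, it is $T$.

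**Sharpness.** Split $V$ into three stars $V_1,V_2,V_3$ with $n/3$ nodes each and centres $v_1,v_2,v_3$. Join the centres as $v_1-v_2-v_3$ in $T$, and as $v_2-v_1-v_3$ in $T'$. The trees differ exactly on the tests $V_2\times V_3$ given $v_1$, and $V_1\times V_3$ given $v_2$.

Colour each of these two squares like a chessboard. Let $M$ follow $T'$ on the black cells and $T$ everywhere else. Then every row has at most $n/6$ errors with respect to either tree. ∎
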